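# The Optimal Speedup Factor of Reservation-Based Federated Scheduling Is 3.715… for Periodic DAG Tasks with Offsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reservation-based federated scheduling replaces each parallel task, modeled as a directed acyclic graph (DAG), by sequential servers that have fixed budgets and share the task's release times and deadlines. Ueter et al. proved a speedup factor of $3+2\sqrt2\approx5.83$ for sporadic tasks and partitioned servers. They left open what non-equal budgets and global scheduling can gain.

Let $s^*=3.7153\ldots$ solve $s=2+2\ln\frac{s+1}{2}$. We show that their R-EQUAL budgets, retuned and run by a new online global scheduler, need only speed $s^*$ for every feasible job sequence with integer release times and deadlines. For periodic tasks with offsets, no smaller speed suffices, even with non-equal budgets, full knowledge of the DAGs, and an offline scheduler. For these tasks we also determine the exact trade-off between speed and number of processors.

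For sporadic task sets, $s^*$ is an upper bound, and we do not determine the optimum. We prove there that partitioned scheduling needs speed at least 4 if each task computes equal budgets on its own under the reservation condition of Ueter et al.

## 1 Introduction

A recurrent real-time task $\tau_i$ releases a sequence of jobs. A job released at time $r$ must execute within its *window* $[r,r+D_i)$. The task is **sporadic** if its releases are at least $T_i$ apart, and **periodic with offset** $\phi_i$ if they occur exactly at $\phi_i,\phi_i+T_i,\ldots$ Deadlines are **constrained** if $D_i\le T_i$ for all tasks, and **arbitrary** otherwise.

On a multiprocessor, a job may itself be parallel. Ueter, von der Brüggen, Chen, Li, and Agrawal [1] hide this parallelism from the operating system by running each parallel job inside a few sequential *reservation servers*. This paper determines how much speed that interface costs.

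### Task Model

Each task is a DAG of sequential subtasks, with total work $C_i$ and critical-path length $L_i$. Release times and relative deadlines are integers, and time starts at 0. Preemption and migration are free and may occur at any real time. If $D_i>T_i$, different jobs of $\tau_i$, and their servers, may run concurrently. We write $x^+=\max(x,0)$.

We compare an optimal schedule of the DAGs on $M$ unit-speed processors with a schedule of the servers on $M'$ processors of speed $s>1$. The **speedup factor** is the speed needed in the worst case when $M'=M$.

**Definition 1.** A *reservation* for $\tau_i$ is a vector of budgets $(E_{i,1},\ldots,E_{i,m_i})$ fixed at design time. Every job of $\tau_i$ releases $m_i$ sequential server jobs with the same window. The $j$-th must run for $E_{i,j}/s$ time units, and it spins when it has no work.

The reservation is *safe* if the DAG job can be completed within the provided service under every schedule of these $m_i$ jobs on the $M'$ processors that respects their window.

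By [1, Theorem 1], list scheduling completes the DAG job under every such schedule if the **Reservation Condition** holds:
$$\sum_{j=1}^{m_i}E_{i,j}\ \ge\ C_i+(m_i-1)L_i. \tag{1}$$

**Lemma 1** ([1, Lemma 3]). *For every $\gamma>1$, the algorithm R-EQUAL computes equal budgets that satisfy (1), $E_{i,j}\le\gamma L_i$, and $\sum_jE_{i,j}\le\frac{\gamma}{\gamma-1}C_i$.*

### Related work

Three lines of work are closest to ours.

- *Federated scheduling and reservations.* Federated scheduling [2] has no constant speedup factor for constrained deadlines [3]. Reservations achieve $3+2\sqrt2$ for sporadic tasks under partitioned deadline-monotonic or earliest-deadline-first (EDF) scheduling [1]. Later work reduces the budgets by inspecting the DAG [4]. We know of no smaller published speedup factor for reservations, and of no published lower bound specific to them.
- *Scheduling without servers.* Global EDF applied directly to the subtasks has speedup factor $2-1/M$ [5], [6].
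- *Sequential jobs of load $\rho$ and density $\delta$.* Sufficient conditions in these two parameters appear in [7], [8]. The global EDF test of [8] requires about $\rho/(1-\delta)^2$ processors. Chen, Megow, and Schewior [9] characterize feasibility by the work that is forced into unions of intervals. Our scheduler maintains an invariant on this forced work.

We also use three classical ideas. The factor $2/\lambda-1$ in Section 3 is the sharp level-set constant of the uncentered maximal function on the line (see [10]). Uncrossing tight constraints comes from polymatroid theory [11]. Encoding release patterns by congruences goes back to Leung and Merrill [12].

### Contributions

- We give an online scheduler for sequential jobs of load $\rho$ and density $\delta$ that needs $\rho\,(\frac2\delta\ln\frac1{1-\delta}-1)$ processors (Theorem 1). The factor on $\rho$ is optimal for every $\delta$, even offline (Corollary 1). The scheduler migrates jobs and is only pseudo-polynomial.
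- With this scheduler, R-EQUAL with $\gamma\approx2.1395$ has speedup factor $s^*$ for sporadic and periodic arbitrary-deadline tasks, for every $M$ (Theorem 2).
- For periodic tasks with offsets and large $M$, no safe reservations and no scheduler do better (Theorem 3). Thus neither non-equal budgets nor knowledge of the DAG improves the worst case for these tasks.
- For sporadic tasks, no partitioning algorithm brings R-EQUAL or R-MIN, the two budget rules of [1], below speedup 4. At speed $1+\varepsilon$, partitioning needs $\Omega(M/\varepsilon^2)$ processors for any budgets satisfying (1), whereas $O(\frac M\varepsilon\log\frac1\varepsilon)$ suffice globally (Section 5).

## 2 Issues of Sequential Reservation Servers

We first explain informally where $s^*$ comes from. Suppose that $L_i=D_i$ and that every server runs for a fraction $\delta$ of its window. Two losses arise.

The first is spinning. Each server has budget $s\delta D_i$, of which $D_i$ may be wasted. DAG work arriving at rate $M$ therefore becomes server execution time arriving at rate $\rho=\delta M/(s\delta-1)$. This loss favors a large $\delta$.

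The second is that a long sequential job cannot avoid a congested interval. Fill $S=[0,1)$ with jobs of total length $\rho$. For each $x>1$, add jobs of total length $\rho\,dx$ with window $[0,x)$, and as many with window $[1-x,1)$. No interval has demand rate above $\rho$. Still, the execution forced into $S$ is
$$\rho+2\rho\int_1^{1/(1-\delta)}\frac{\delta x-(x-1)}{\delta x}\,dx=\rho\,\frac{f(\delta)}{\delta},\qquad\text{where } f(\delta):=2\ln\frac1{1-\delta}-\delta .$$
This loss favors a small $\delta$. Balancing the two leads to the definition
$$\kappa(s):=\min_{1/s<\delta<1}\frac{f(\delta)}{s\delta-1}.$$

The ratio tends to infinity at both ends of the range, so it has a minimizer $\delta_s$. The line $\kappa(s)(sz-1)$ touches $f$ from below at $z=\delta_s$. Hence, for all $z$,
$$f(\delta_s)+f'(\delta_s)(z-\delta_s)=\kappa(s)(sz-1). \tag{2}$$

**Observation 1.** *The function $\kappa$ is strictly decreasing, and $\kappa(s^*)=1$.*

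*Proof.* Increasing $s$ enlarges both the denominator and the range of $\delta$. At $\delta=\frac{s^*-1}{s^*+1}$ we have $f'(\delta)=\frac2{1-\delta}-1=s^*$ and $f(\delta)=s^*-2-\delta=s^*\delta-1$. So the line $s^*z-1$ is tangent to the convex function $f$. ∎

The example suggests that $\kappa(s)M$ processors are the right number, but it proves neither direction. An online scheduler does not know where congestion will occur, and a designer who sees the example can choose a different $\delta$ for each task. Sections 3 and 4 resolve these two issues.

## 3 Scheduling Reservation Servers Online

### 3.1 Basic Concepts

Consider sequential jobs $j$ with integer release times $r_j$, integer deadlines $d_j>r_j$, and execution times $p_j$ on the given processors. Finitely many jobs are released at any time, and $d_j-r_j\le H$ for a known integer $H$.

**Definition 2.** For $\rho>0$ and $0<\delta<1$, the jobs are *$(\rho,\delta)$-bounded* if $p_j\le\delta(d_j-r_j)$ for every $j$, and
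$$\sum_{j:\ a\le r_j,\ d_j\le a'}p_j\le\rho\,(a'-a)\qquad\text{for all integers }a\le a'.$$

The scheduler works in slots $[t,t+1)$. Let $\mathcal J_t=\{j:r_j\le t<d_j\}$. Let $q_j$ be $p_j$ minus the time allocated to $j$ before $t$. We allow $q_j<0$, and surplus time is left idle.

A **profile** is a function $g:\{0,\ldots,H\}\to\mathbb Z$ with $g(0)=0$ and increments in $\{0,1\}$. It marks a set of future slots, $g(x)$ of them among the next $x$. Profiles are closed under pointwise maximum $\vee$ and minimum $\wedge$. Job $j\in\mathcal J_t$ must execute in the marked slots for at least
$$\Phi_j(g):=q_j-(d_j-t)+g(d_j-t).$$

We will bound this forced work by a potential. For integers $x\ge0$, define the **backlog**
$$B_t(x):=\max_{a\in\{0,\ldots,t\}}\Bigl(\frac1\rho\sum_{j:\ a\le r_j\le t,\ d_j\le t+x}p_j\ -\ (t-a)\Bigr).$$
Define $B_t^-$ in the same way, omitting the jobs released at $t$. Both functions are nondecreasing in $x$. They lie in $[0,x]$, by the choice $a=t$ and by Definition 2. Comparing the terms with the same $a$ gives
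$$B_t(x+1)\le B_{t+1}^-(x)+1. \tag{3}$$

For a profile $g$ and $\lambda\in[1-\delta,1]$, put $u(x)=g(x)/\lambda-x$ and
$$A^\lambda(g):=\max_{0\le x\le H}u(x),\qquad Z^\lambda_B(g):=\max_{0\le x\le H}\bigl(B(x)+\min(0,u(x))\bigr).$$
The **potential** is
$$\Psi_t(g):=\frac\rho\delta\int_{1-\delta}^1\bigl(A^\lambda(g)+Z^\lambda_{B_t}(g)\bigr)\,d\lambda ,$$
and $\Psi_t^-$ is defined with $B_t^-$ in place of $B_t$. Both $\Psi_t$ and $\Psi_{t+1}^-$ depend only on the jobs released by time $t$.

Finally, for $b\in\{0,1\}$, let $g^b$ be the profile with $g^b(0)=0$ and $g^b(x+1)=b+g(x)$ for $0\le x<H$. It prepends to $g$ one slot, which is marked if $b=1$.

**Lemma 2.** *For all $t$ and all profiles $g,g'$:*

*(a) $\Psi_t^-(g)\ge0$, $\Psi_t^-(0)=0$, and $\Psi_t^-(g\vee g')+\Psi_t^-(g\wedge g')\le\Psi_t^-(g)+\Psi_t^-(g')$.*

*(b) $\Psi_t(g)\ge\Psi_t^-(g)+\sum_{j:\,r_j=t}\Phi_j(g)^+$.*

*(c) $\Psi_t(g^b)\le\Psi_{t+1}^-(g)+b\,\rho f(\delta)/\delta$ for $b\in\{0,1\}$.*

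*Proof.* (a) In both maxima the term $x=0$ equals 0. For the zero profile no term is positive, because $B(x)\le x$.

Each of $A^\lambda$ and $Z_B^\lambda$ has the form $F(g)=\max_xF_x(g(x))$ with nondecreasing functions $F_x$. Hence $F(g\vee g')=\max(F(g),F(g'))$ and $F(g\wedge g')\le\min(F(g),F(g'))$. Add these relations and integrate over $\lambda$.

(b) Pass from $B_t^-$ to $B_t$ by inserting the new jobs one at a time. A job with execution time $p$ and window length $D$ raises $B(x)$ by $p/\rho$ for all $x\ge D$. So $B$ stays nondecreasing, and $Z_B^\lambda(g)$ does not decrease.

If $\lambda\le g(D)/D$, then $u(D)\ge0$. The term $x=D$ then equals $B(D)$, which is at least every term with $x<D$. The maximum is therefore attained at some $x\ge D$, and it rises by $p/\rho$. Integrating over these $\lambda$, the potential rises by at least
$$\frac p\delta\Bigl(\frac{g(D)}D-1+\delta\Bigr)^+=\Bigl(p-\frac{p}{\delta D}\bigl(D-g(D)\bigr)\Bigr)^+\ge\bigl(p-D+g(D)\bigr)^+ .$$
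The inequality uses $p\le\delta D$ and $g(D)\le D$. The last expression is $\Phi_j(g)^+$.

(c) Fix $\lambda$. Let $A$ and $Z$ be the two maxima for $g$ and $B_{t+1}^-$, and let $\hat A$ and $\hat Z$ be those for $g^b$ and $B_t$. Both $A$ and $Z$ are nonnegative. With $u$ defined by $g$, we have
$$g^b(x+1)/\lambda-(x+1)=u(x)+b/\lambda-1 .$$

For $b=1$, this identity and (3) give $\hat A\le A+(1/\lambda-1)$ and $\hat Z\le Z+1+(1/\lambda-1)$. Hence $\hat A+\hat Z\le A+Z+2/\lambda-1$.

For $b=0$, we get $\hat A\le\max(0,A-1)=A-\min(1,A)$. By (3), the term of $\hat Z$ at $x+1$ is at most
$$B_{t+1}^-(x)+\min(1,u(x))\ \le\ B_{t+1}^-(x)+\min(0,u(x))+\min(1,A).$$
Hence $\hat Z\le Z+\min(1,A)$, and so $\hat A+\hat Z\le A+Z$.

Both cases now follow by integration, since $\int_{1-\delta}^1(2/\lambda-1)\,d\lambda=f(\delta)$. ∎

### 3.2 The Scheduler

Suppose that job $j\in\mathcal J_t$ receives $y_j\in[0,1]$ time units in slot $t$. The value of $\Phi_j(g)$ at time $t+1$ is then $\Phi_j(g^1)-y_j$, evaluated at time $t$. Call the allocation $y$ **admissible** if
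$$\Delta(J,g):=\Psi_{t+1}^-(g)-\sum_{j\in J}\bigl(\Phi_j(g^1)-y_j\bigr)\ \ge\ 0$$
for all $J\subseteq\mathcal J_t$ and all profiles $g$.

> **Algorithm 1** (slot $t$)
> 1. Set $y_j\leftarrow1$ for all $j\in\mathcal J_t$.
> 2. For each $j\in\mathcal J_t$ in any order, lower $y_j$ as far as possible while $y_j\ge0$ and $y$ stays admissible.
> 3. Run each job $j$ for $y_j$ time units, using McNaughton's wrap-around rule.

McNaughton's rule [13] schedules sequential jobs in an interval of length $\ell$ on $m$ processors whenever each job has length at most $\ell$ and their total length is at most $m\ell$.

**Theorem 1.** *Algorithm 1 is online, and it meets all deadlines of every $(\rho,\delta)$-bounded job sequence on $M'\ge\rho f(\delta)/\delta$ processors.*

*Proof.* Admissibility depends only on released jobs, so the algorithm is online. We maintain the invariant
$$\sum_{j\in J}\Phi_j(g)\le\Psi_t(g)\qquad\text{for all }J\subseteq\mathcal J_t\text{ and all }g. \tag{4}$$
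It holds at $t=0$ by Lemma 2(a) and (b). Assume that it holds at time $t$.

*Step 1 is admissible.* We have $\Phi_j(g^1)-1=\Phi_j(g^0)$. By (4) and Lemma 2(c),
$$\sum_{j\in J}\Phi_j(g^0)\le\Psi_t(g^0)\le\Psi_{t+1}^-(g).$$

*The final allocation fits.* Call $(J,g)$ *tight* if $\Delta(J,g)=0$. If $y_j>0$ after Step 2, then some pair with $j\in J$ was tight when $y_j$ stopped decreasing. This pair stays tight, because later changes cannot increase $\Delta$ and keep it nonnegative.

For any two pairs,
$$\Delta(J\cup J',g\vee g')+\Delta(J\cap J',g\wedge g')\le\Delta(J,g)+\Delta(J',g'). \tag{5}$$
For the potential terms, this is Lemma 2(a). The summand of job $j$ is a constant plus $g(d_j-t-1)$. A job in $J\cap J'$ therefore contributes equally to both sides. For a job in only one of the two sets, the summand subtracted on the left is at least the one subtracted on the right. This proves (5).

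Since $\Delta\ge0$, inequality (5) shows that $(J\cup J',g\vee g')$ is tight whenever $(J,g)$ and $(J',g')$ are. So, unless $y=0$, a single tight pair $(J,g)$ contains every job with $y_j>0$. By (4) and Lemma 2(c),
$$\sum_jy_j=\sum_{j\in J}\Phi_j(g^1)-\Psi_{t+1}^-(g)\le\Psi_t(g^1)-\Psi_{t+1}^-(g)\le\frac{\rho f(\delta)}\delta\le M' .$$
Thus Step 3 can be carried out.

*Deadlines are met.* If $d_j=t+1$, admissibility for $J=\{j\}$ and $g=0$ gives $q_j-y_j\le\Psi_{t+1}^-(0)=0$.

*The invariant is preserved.* At time $t+1$, admissibility bounds the contribution of the old jobs to (4) by $\Psi_{t+1}^-(g)$. Lemma 2(b) covers the new jobs. ∎

By (5), each iteration of Step 2 minimizes a submodular function. To see this, encode $(J,g)$ as the set $J\cup\{(x,\ell):1\le\ell\le g(x)\}$. These sets are closed under union and intersection. By [14], the number of evaluations of the potential per slot is polynomial in $|\mathcal J_t|$ and $H$.

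### 3.3 Competitiveness

**Theorem 2.** *Let $s>1$ and $M'\ge\kappa(s)M$. Compute the budgets by R-EQUAL with $\gamma=s\delta_s$, and schedule the servers by Algorithm 1 on $M'$ processors of speed $s$. Then every sequence of DAG jobs that is feasible on $M$ unit-speed processors meets all its deadlines.*

*In particular, the speedup factor is at most $s^*$ for sporadic and for periodic arbitrary-deadline tasks.*

*Proof.* Feasibility implies two conditions. Every released job has $L_i\le D_i$, and the jobs whose windows lie in an interval of length $\ell$ have total work at most $M\ell$.

Let $\delta=\delta_s$, so that $\gamma=s\delta>1$. By Lemma 1, every server job has execution time at most $\gamma L_i/s\le\delta D_i$, and the server jobs are $(\rho,\delta)$-bounded with
$$\rho=\frac{\gamma}{\gamma-1}\cdot\frac Ms=\frac{\delta M}{s\delta-1}.$$
Since $\rho f(\delta)/\delta=\kappa(s)M$, Theorem 1 with $H=\max_iD_i$ shows that all servers meet their deadlines. By (1), so do the DAG jobs. The last claim follows from Observation 1. ∎

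At $s=s^*$, the parameters are $\delta\approx0.5759$ and $\gamma\approx2.1395$. Non-integer release times and deadlines cost only a further factor $1+\varepsilon$ in speed. After the windows are shrunk to a sufficiently fine grid, the two conditions used in the proof hold at speed $1+\varepsilon$.

## 4 A Matching Lower Bound

To prevent the designer from tuning each budget to one congested interval, we let every task meet congested intervals of many lengths, in different frames. Throughout this section, $s>1$ is fixed and $n\to\infty$. Constants in $O(\cdot)$ depend only on $s$.

### 4.1 The Task Set

Let
$$h=\lceil\ln n\rceil,\quad W=hn,\quad N=n^2,\quad Q=n^3,\quad M=Q+N.$$
Divide time into frames of length $P=N+2n$, each with local coordinates $[-n,N+n)$. A *burst* consists of $Q$ parallel subtasks of length 1. For every *anchor* $k\in\{1,\ldots,N\}$ and every $D\in\{h,\ldots,n\}$, we create two tasks:

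- an **early** task with window $[k,k+D)$, in which a burst precedes one subtask of length $D-1$;
- a **late** task with window $[k+1-D,k+1)$, in which one subtask of length $D-1$ precedes a burst.

Choose distinct primes $\pi_1,\ldots,\pi_N\ge2n$. Give the at most $2n$ tasks with anchor $k$ distinct residues modulo $\pi_k$. A task is released in exactly those frames whose index has its residue. It is thus periodic with an offset, and its period is $\pi_kP\ge D$.

**Lemma 3.** *The task set is feasible on $M$ unit-speed processors. Moreover, any tasks with pairwise distinct anchors are released together in some frame.*

*Proof.* Each frame contains at most one job per anchor. Reserve one processor per anchor for the long subtask. Run the burst of anchor $k$ during $[k,k+1)$ on the other $Q$ processors. The second claim is the Chinese remainder theorem. ∎

### 4.2 Reservation Constraints

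For these DAGs, spinning is unavoidable, whatever rule assigns subtasks to servers.

**Lemma 4.** *Let $E_1,\ldots,E_m\le sD$ be a safe reservation for one of these tasks, with relative deadline $D$. Then*
$$\sum_j\bigl(E_j-(D-1)\bigr)^+\ge Q\qquad\text{or}\qquad\sum_jE_j>M'(D-1).$$

*Proof.* Suppose that $\sum_jE_j\le M'(D-1)$, and consider a late task. Let $r$ budgets exceed $D-1$. Then $r\le M'$, and the other budgets sum to at most $(M'-r)(D-1)$.

Run each of the $r$ large servers on its own processor, without interruption from the release time. By McNaughton's rule, the other servers fit on the remaining processors within the first $(D-1)/s$ time units. This schedule respects the window.

The burst cannot start during the first $(D-1)/s$ time units. The service provided afterwards is $\sum_j(E_j-(D-1))^+$, so this sum is at least $Q$. For an early task, reverse time. ∎

For a server with execution time $p$ and window length $D$, define the **cost**
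$$c(p,D):=\sum_{w=1}^W\frac{c_w(p,D)}{w^2},\qquad c_w(p,D):=\begin{cases}p&\text{if }w\ge D,\\ 2(p-D+w)^+&\text{if }w<D.\end{cases}$$

**Lemma 5.** *If the servers of all tasks can be scheduled on $M'$ processors, then their total cost is at most $(2+o(1))M'N\ln n$.*

*Proof.* Let $S=[a,a+w)$ in local coordinates, where $a$ is an integer and $w\in\{1,\ldots,W\}$. Call a task *attached* to $S$ if it is late and its window starts at $a$, or if it is early and its window ends at $a+w$. The anchor is $a+D-1$ in the first case and $a+w-D$ in the second. It lies in $S$ exactly when $D\le w$.

Form two groups of attached tasks. The first omits the early tasks with $D\le w$, and the second omits the late tasks with $D\le w$. Within each group the anchors are distinct. By Lemma 3, each group is released together in some frame.

In that frame, each server job of the group executes in $S$ for at least $(p-(D-w)^+)^+$ time units, while $S$ offers only $M'w$. An attached task belongs to one group if $D\le w$ and to both if $D>w$. Adding the two capacity constraints gives
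$$\sum_{\text{servers of tasks attached to }S}c_w(p,D)\le2M'w .$$

For fixed $w$, every task is attached to exactly one interval $S$, and this interval has $-W<a<N+W$. Sum over $a$, divide by $w^2$, and sum over $w$. The total cost is then at most
$$2M'(N+2W)(1+\ln W)=(2+o(1))M'N\ln n.\qquad∎$$

**Lemma 6.** *Uniformly for $h\le D\le n$ and $0\le p\le D$,*
$$c(p,D)\ \ge\ \frac{1-O(1/h)}{D}\,\max\Bigl\{p,\ \kappa(s)\bigl(sp-(D-1)\bigr)^+\Bigr\}.$$

*Proof.* Let $z=p/D$. The terms with $w\ge D$ sum to at least $p(1/D-1/W)\ge(1-1/h)z$. This proves the bound for the first entry of the maximum.

Let $\beta=1-\delta_s$. Of the terms with $w<D$, keep those with $w\ge\beta D$, and use $x^+\ge x$. What remains is a Riemann sum of $2(z-1+x)/x^2$ on $[\beta,1]$ with mesh $1/D\le1/h$. The integrand is bounded and Lipschitz, uniformly in $z\in[0,1]$. Therefore
$$\begin{aligned}c(p,D)+O(1/h)&\ \ge\ z+2\int_\beta^1\frac{z-1+x}{x^2}\,dx\\&\ =\ \Bigl(\frac2\beta-1\Bigr)z-\frac{2\delta_s}\beta-2\ln\beta\\&\ =\ f(\delta_s)+f'(\delta_s)(z-\delta_s).\end{aligned}$$
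By (2) and $1/D\le1/h$, it follows that
$$c(p,D)\ge\kappa(s)\,\frac{sp-(D-1)}{D}-O(1/h).$$

If $sp\le D-1$, the second entry of the maximum is 0. Otherwise $z\ge1/(2s)$, so $c(p,D)\ge1/(4s)$ by the first bound. The additive error is then $O(1/h)\cdot c(p,D)$, which proves the claim. ∎

**Theorem 3.** *Let $s>1$ and $0<\mu<\kappa(s)$. For arbitrarily large $M$, there is a constrained-deadline periodic DAG task set with offsets such that*

- *the task set is feasible on $M$ unit-speed processors, and*
- *for every choice of safe reservations, the servers have no feasible schedule on $M'=\lfloor\mu M\rfloor$ processors of speed $s$.*

*Proof.* Take the task set of Section 4.1, which is feasible by Lemma 3. Suppose that some safe reservations are schedulable. Then every budget satisfies $E_j\le sD$. By Lemmas 4 and 6 with $p=E_j/s$, the servers of a task with relative deadline $D$ have total cost at least
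$$\frac{1-o(1)}D\,\min\Bigl\{\kappa(s)Q,\ \frac{M'(D-1)}s\Bigr\}.$$
Since $D\ge h\to\infty$ and $M'/Q\to\mu$, the minimum is $\kappa(s)Q$ for large $n$.

There are $2N$ tasks for each $D$, and $\sum_{D=h}^n1/D=(1-o(1))\ln n$. The total cost is therefore at least $(2-o(1))\kappa(s)QN\ln n$. Lemma 5 now gives
$$M'\ge(1-o(1))\kappa(s)Q=(1-o(1))\kappa(s)M.$$
For large $n$, this contradicts $M'\le\mu M$. ∎

**Corollary 1.** *For periodic DAG tasks with offsets, the optimal speedup factor of reservation-based federated scheduling, taken over all $M$, is exactly $s^*$. Moreover, for no $\delta\in(0,1)$ can the factor $f(\delta)/\delta$ in Theorem 1 be reduced, even for an offline scheduler.*

*Proof.* For $1<s<s^*$ we have $\kappa(s)>1$, so Theorem 3 applies with $\mu=1$. Theorem 2 gives the matching upper bound.

For the second claim, note that $f$ is strictly convex and increasing with $f(0)=0$. Its tangent at $\delta$ therefore vanishes at a point of $(0,\delta)$, which we call $1/s$. For this $s$ we have $\kappa(s)=f(\delta)/(s\delta-1)$. With a smaller factor in Theorem 1, the proof of Theorem 2 would contradict Theorem 3. ∎

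## 5 Limits of Partitioned Scheduling

Theorem 3 relies on offsets. It does not apply to sporadic task sets that must be feasible under *all* release patterns, which is the benchmark of [1]. For that benchmark we prove separate lower bounds on *partitioned* scheduling, in which each server is bound to one processor.

A **local equal rule** gives all servers of a task the same budget and satisfies (1). It may use the task, its DAG, $s$, $M$, and $M'$, but not the other tasks. R-MIN is such a rule, and so is R-EQUAL for every $\gamma$.

**Theorem 4.** *Let $s>1$ and $\mu>0$. In each case below, there is a constrained-deadline sporadic DAG task set that is feasible on $M$ unit-speed processors, but whose servers have no feasible partition onto $M'=\lfloor\mu M\rfloor$ processors of speed $s$, under any uniprocessor scheduler.*

*(a) The budgets come from a given local equal rule, and $\mu<1/(\sqrt s-1)^2$.*

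*(b) The budgets are arbitrary subject to (1), and $\mu<1/(s-1-\ln s)$.*

*Proof.* For large $n$, let $N=n^2-2n$, $Q=n^3$, and $M=Q+N$. For each integer $e\ge1$, the task $\theta_e$ has $D=n^e$ and $T=n^{e+1}$. It consists of one subtask of length $D$ and $Q$ subtasks of length $D/n$, without precedence constraints. Thus $L=D$ and $C=(n^2+1)D$.

Any $N$ of these tasks are feasible on $M$ processors. Give each long subtask its own processor. Give each of the other $Q$ processors one short subtask of every task. In an interval of length $t$, the demand on such a processor is at most
$$\sum_{\text{tasks with }D\le t}\Bigl(1+\frac tT\Bigr)\frac Dn\le\frac{2t}n+\frac{Nt}{n^2}=t,$$
so EDF meets all deadlines.

Call $E/D$ the *ratio* of a server with budget $E$, and $E/D-1$ its *yield*. By (1), the servers of each task have total yield at least $n^2$. The $N$ tasks therefore need total yield at least $Nn^2=(1-o(1))nM$.

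Now consider one processor in a feasible partition. Ignore servers of nonpositive yield. Let $\gamma_1,\ldots,\gamma_r$ be the ratios of the others, in order of nondecreasing relative deadline. Release all tasks periodically from time 0, and let $D$ be the relative deadline of server $\ell$.

An earlier server $\ell'$ either belongs to the same task or has a period that divides $D$. In both cases it demands at least $\gamma_{\ell'}D/n$ work in $[0,D)$. Hence
$$\gamma_\ell\ \le\ \sigma_\ell:=s-\frac1n\sum_{\ell'<\ell}\gamma_{\ell'}. \tag{6}$$

(a) The rule assigns each $\theta_e$ a ratio greater than 1. If some ratio exceeds $s$, that task is already unschedulable. Otherwise, by the pigeonhole principle, we can choose $N$ tasks whose ratios lie in one interval $[\gamma,\gamma+1/n]$ with $1\le\gamma\le s$.

By (6), $r\le1+n(s-\gamma)/\gamma$. The yield of one processor is thus at most
$$r\Bigl(\gamma-1+\frac1n\Bigr)\le n\Bigl(s+1-\gamma-\frac s\gamma\Bigr)+O(1)\le n(\sqrt s-1)^2+O(1).$$
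So $M'\ge(1-o(1))M/(\sqrt s-1)^2$, a contradiction for large $n$.

(b) Choose any $N$ of the tasks. By (6),
$$\frac{\gamma_\ell-1}n=(\sigma_\ell-\sigma_{\ell+1})\Bigl(1-\frac1{\gamma_\ell}\Bigr)\le(\sigma_\ell-\sigma_{\ell+1})\Bigl(1-\frac1{\sigma_\ell}\Bigr).$$
The right-hand sides for $\ell<r$ form a Riemann sum of $1-1/x$ over $[\sigma_r,s]\subseteq[1,s]$, with mesh at most $s/n$. The term $\ell=r$ is at most $s/n$. The yield of one processor is therefore at most
$$n\int_1^s\Bigl(1-\frac1x\Bigr)dx+O(1)=n(s-1-\ln s)+O(1).$$
So $M'\ge(1-o(1))M/(s-1-\ln s)$, again a contradiction. ∎

Part (a) applies with $\mu=1$ whenever $1<s<4$. The factor $3+2\sqrt2$ of [1] therefore cannot be brought below 4 by retuning $\gamma$, by a better partitioning algorithm, or by an exact schedulability test. With migration, R-EQUAL reaches $s^*<4$.

The gap becomes unbounded at speed $s=1+\varepsilon$ as $\varepsilon\to0$. By part (b), partitioning needs $(2-o(1))M/\varepsilon^2$ processors in the worst case. For global scheduling, the choice $s\delta=1+\varepsilon/2$ gives $\kappa(s)\le\frac4\varepsilon\ln\frac{2s}\varepsilon$ in Theorem 2.

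### Future research

The optimal factor for sporadic task sets that are feasible under all release patterns remains open, and it may be smaller than $s^*$. Algorithm 1 is not designed for use in an operating system, and a simple priority rule with the guarantee of Theorem 1 would be valuable. For periodic tasks with offsets, any improvement must change Definition 1, for example by letting servers suspend, use shorter windows, or vary their budgets from job to job.
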